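# The worst-case order of the modified Gauss-Newton scheme on strongly convex and strongly monotone problems

Claude

*Autonomous unpublished manuscript*

We find the order of the worst-case complexity of Nesterov's modified Gauss-Newton method on strongly monotone equations with Lipschitz continuous Jacobian, provided that its regularization parameters stay within a fixed factor of the Lipschitz constant $L$. Let $\sigma$ be the monotonicity constant, $D$ the initial distance to the solution, and $\zeta=LD/\sigma$. The method is known to enter the region of quadratic convergence in $O(\zeta^2)$ iterations. For gradients of strongly convex functions, with steps and residuals measured in the same Euclidean norm, we prove that the true order is $\zeta^{3/2}$. The matching example has two variables. The order $\zeta^2$ is attained if the Jacobian may be non-symmetric, again in the Euclidean plane. In dimension at least three, it is also attained by gradients for every non-Euclidean norm. In all our examples the method first increases the distance to the solution by a factor that grows with $\zeta$.

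**Keywords:** systems of nonlinear equations, Gauss-Newton method, strong convexity, monotone operators, lower complexity bounds.

**AMS Subject Classification:** 65H10; 65K05; 90C25; 90C60

## 1 Introduction

**Motivation.** Consider the equation

$$F(x)=0,\qquad x\in E, \tag{1}$$

where the operator $F:E\to E^*$ satisfies

$$\langle F'(x)h,h\rangle\ge\sigma\|h\|^2,\qquad \|F'(x)-F'(y)\|\le L\|x-y\|\qquad \forall x,y,h\in E. \tag{2}$$

The main example is the *potential* case $F=\varphi'$, with $\varphi$ strongly convex. Let $x^*$ be the solution, let $\|x_0-x^*\|\le D$, and put $\zeta=LD/\sigma$.

Nesterov [7] proposed to solve nonlinear equations by minimizing, at each iteration, the norm of the linearized residual plus a quadratic proximal term. For arbitrary norms, this method needs at most $1+6\zeta^2$ iterations to reach the region of quadratic convergence. Section 5.1 of [7] compares it, on potential problems (1), (2), with the cubic Newton method [8], which needs $O(\zeta^{1/2})$ iterations. It asks how much a general-purpose scheme has to lose, and it names the free choice of norms as the advantage of the Gauss-Newton scheme. However, the comparison involves only upper bounds.

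Lower bounds for nonlinear equations have appeared recently. Shi and Wang [9] proved a bound of order $L\|F(x_0)\|/\sigma^2$ for Jacobians that are non-degenerate at the test points. Yudin and Gasnikov [10] obtained the same order under the uniform non-degeneracy assumed in [7], for all methods that move in the span of the observed rows of the Jacobians. Their example is a single non-convex equation in a growing number of variables, so it does not belong to the class (2). Earlier examples of slow convergence or divergence of Newton-type methods [2, 6] also rely on non-convex objectives. To our knowledge, the estimate $O(\zeta^2)$ for the scheme [7] on the class (2) has been neither improved nor shown to be sharp.

In this paper we settle this question for regularization parameters of order $L$. This includes the basic variant of [7], where they are equal to $L$. As $\zeta\to\infty$, the worst-case number of iterations has the following order.

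- It is $\zeta^{3/2}$ for potential problems in the Euclidean setting, with $\dim E\ge2$.
- It is $\zeta^2$ for the whole class (2) in the Euclidean setting, with $\dim E\ge2$.
- It is $\zeta^2$ for potential problems in any fixed non-Euclidean norm, with $\dim E\ge3$.

In our examples the residual decreases at every step, while the test points move to a distance of order $\zeta^{1/2}D$ or $\zeta D$ from the solution. The lower bounds concern this particular scheme. They are not bounds for all methods.

**Contents.** In Section 2 we recall the method and describe its step. In Section 3 we prove the upper bound $O(\zeta^{3/2})$, and in Section 4 we construct the matching example. Section 5 treats non-symmetric Jacobians and non-Euclidean norms. In Section 6 we compare the scheme with specialized methods and list the cases left open.

**Notation.** The space $E$ has dimension $n$ and norm $\|\cdot\|$. The same symbol denotes the dual norm in $E^*$ and the operator norms. We write $\mathcal M(\sigma,L)$ for the class of operators satisfying (2), and $\mathcal P(\sigma,L)$ for its subclass of potential operators.

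The *merit function* $\phi$ is a norm on $E^*$ such that

$$\gamma\|g\|\le\phi(g)\le\|g\|,\qquad g\in E^*,$$

where $\gamma\in(0,1]$ is the largest valid constant. We put $f(x)=\phi(F(x))$. By the *Euclidean setting* we mean $E=E^*=R^n$ with the standard norm and $\phi(g)=\|g\|$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

## 2 The scheme and its step

For $M>0$ denote

$$f_M(x)=\min_{h\in E}\Big[\phi(F(x)+F'(x)h)+\tfrac12M\|h\|^2\Big], \tag{3}$$

and let $V_M(x)=x+h$, where $h$ is any minimizer. Fix $L_0\in(0,L]$. The method of [7] is

$$\boxed{\;x_{k+1}=V_{M_k}(x_k),\quad\text{where } M_k\in[L_0,2L]\ \text{ and }\ f(x_{k+1})\le f_{M_k}(x_k).\;} \tag{4}$$

The choice $M_k\equiv L$ is always admissible. Our measure of complexity is the length of the global stage,

$$N=\min\Big\{k:\ f(x_k)\le \frac{\sigma^2\gamma^2}{2L}\Big\}.$$

Put $r_k=\|x_{k+1}-x_k\|$. We use the following facts from [7] (Lemma 2.3, Corollary 2.7 and Theorem 4.4):

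$$f(x_k)-f(x_{k+1})\ge\tfrac12M_kr_k^2,\qquad f(x_1)\le f_{M_0}(x_0)\le\tfrac32LD^2, \tag{5}$$

$$f(x_k)-f(x_{k+1})\ge\frac{\sigma^2\gamma^2}{4L},\qquad k<N. \tag{6}$$

For $k\ge N$ the values $f(x_k)$ converge to zero quadratically. By (2) we have $f(x)\ge\gamma\sigma\|x-x^*\|$. Hence $x_k\to x^*$, and

$$N\le1+6(\zeta/\gamma)^2,\qquad \|x_k-x^*\|\le\frac{3}{2\gamma}\,\zeta D,\quad k\ge1. \tag{7}$$

Let us write down the optimality conditions for (3).

**LEMMA 2.1** *Let $h=V_M(x)-x$, $J=F'(x)$ and $\bar g=F(x)+Jh$. Then*

$$\|h\|\le\|J\|/M,\qquad \|\bar g-F(x)\|\le\|J\|^2/M. \tag{8}$$

*There is $u\in\partial\phi(\bar g)$ such that $w=J^*u$ satisfies $\|w\|=M\|h\|$. If $w\ne0$, then $-h/\|h\|$ is a subgradient of the dual norm at $w$. In particular, in the Euclidean setting,*

$$h=-\frac{J^T\bar g}{M\|\bar g\|}\qquad\text{if }\bar g\neq0. \tag{9}$$

*Proof* There is $u\in\partial\phi(\bar g)$ for which $-J^*u$ is a subgradient of $\frac12M\|\cdot\|^2$ at $h$. This means that $\|w\|=M\|h\|$ and $\langle w,h\rangle=-\|w\|\,\|h\|$. It remains to note that $\|u\|\le1$. □

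Our lower bounds are expressed in terms of

$$\zeta_0=L_0D/\sigma.$$

For the variant $M_k\equiv L$ we can take $L_0=L$, and then $\zeta_0=\zeta$.

It is convenient to normalize the problems. Let $F\in\mathcal M(1,\ell)$ and $\|x_0-x^*\|\le d$. A *run* is any sequence $x_{k+1}=V_{M_k}(x_k)$, with all $M_k\ge\ell$, that converges to $x^*$. We call $(F,x_0)$ an *$(\ell,d,c)$-example* if every run has an index $K\ge c\ell$ with $\|x_K-x^*\|\ge c$.

**LEMMA 2.2** *Suppose that there is an $(\ell,d,c)$-example with $\ell d=\zeta_0$ and $c\ell\ge1$. Then there are an operator in $\mathcal M(\sigma,L)$ and a starting point within distance $D$ of its zero, for which every realization of (4) satisfies*

$$N\ge c\ell,\qquad \max_k\|x_k-x^*\|\ge cD/d.$$

*If the example is potential, then so is this operator.*

*Proof* Put $\rho=D/d=\sigma\ell/L_0$. Consider $\tilde F(x)=\sigma\rho F(x/\rho)$ with the starting point $\rho x_0$. Then $\tilde F\in\mathcal M(\sigma,L_0)\subseteq\mathcal M(\sigma,L)$. After division by $\rho$, a realization of (4) for $\tilde F$ becomes a run for $F$ with parameters $M_k\rho/\sigma\ge\ell$.

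At the index $K$ of this run, the merit value for $\tilde F$ is at least

$$\gamma\sigma\rho c=\gamma\sigma^2c\ell/L_0>\sigma^2\gamma^2/(2L).$$

Since merit values do not increase, $N>K$. □

In the Euclidean setting it suffices to construct examples in $R^2$. Indeed, we can extend the operator by the identity in the other variables and start them at zero. By (3), they remain zero.

## 3 Upper bound for potential problems

In this section we work in the Euclidean setting with $F=\varphi'$. The method never evaluates $\varphi$, but this function gives a second measure of its progress.

**LEMMA 3.1** *In the notation of Lemma 2.1,*

$$\varphi(x+h)\le\varphi(x)-\frac{\sigma}{M}\|\bar g\|+\frac L6\|h\|^3. \tag{10}$$

*Proof* Since the Hessian is Lipschitz continuous and positive definite,

$$\varphi(x+h)-\varphi(x)\le\langle F(x),h\rangle+\tfrac12\langle Jh,h\rangle+\tfrac L6\|h\|^3\le\langle\bar g,h\rangle+\tfrac L6\|h\|^3.$$

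By (9) and (2), $\langle\bar g,h\rangle\le-\sigma\|\bar g\|/M$. This also holds when $\bar g=0$. □

**THEOREM 3.2** *Let $F\in\mathcal P(\sigma,L)$ and $\theta=L/L_0$. In the Euclidean setting, every realization of (4) satisfies*

$$N\le1+5\zeta+9\,\theta^{3/4}\zeta^{3/2},\qquad \|x_k-x^*\|\le\sqrt{10}\;\theta^{3/4}\zeta^{1/2}D,\quad k\ge1. \tag{11}$$

*Proof* Denote $\lambda_k=\|F(x_k)+F'(x_k)(x_{k+1}-x_k)\|$, so that $f_{M_k}(x_k)=\lambda_k+\frac12M_kr_k^2$. From (5) we get

$$r_0^2\le3\theta D^2,\qquad\sum_{k\ge1}r_k^2\le3\theta D^2.$$

By convexity,

$$\varphi(x_1)-\varphi(x^*)\le f(x_1)(D+r_0)\le\tfrac32\big(1+\sqrt{3\theta}\big)LD^3.$$

Also $\frac L6\sum_{k\ge1}r_k^3\le\frac16(3\theta)^{3/2}LD^3$. Summing up (10), we obtain for every $K\ge1$

$$\varphi(x_K)-\varphi(x^*)+\frac{\sigma}{2L}\sum_{k=1}^{K-1}\lambda_k\le5\,\theta^{3/2}LD^3. \tag{12}$$

By strong convexity, this gives the second inequality in (11).

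Next, $f(x_{k+1})\le\lambda_k+\frac12M_kr_k^2$. Hence (5) and (12) imply

$$\sum_{k\ge1}f(x_k)\le2f(x_1)+\sum_{k\ge1}\lambda_k\le3LD^2+10\,\theta^{3/2}\frac{L^2D^3}{\sigma}.$$

On the other hand, (6) gives $f(x_k)\ge(N-k)\sigma^2/(4L)$ for $k<N$. Therefore

$$N(N-1)\le24\zeta^2+80\,\theta^{3/2}\zeta^3,$$

and the first inequality in (11) follows. □

## 4 Lower bound for potential problems

Inequality (12) shows what a matching example has to do. The method must travel from distance $D$ to distance of order $\zeta^{1/2}D$ while keeping a fixed fraction of the initial value of $\varphi-\varphi(x^*)$. Thus it must move almost along a level curve.

We arrange this in stages, using a smoothed maximum of almost linear functions with rapidly decreasing slopes. Each function is slightly curved along its level lines. This curvature makes the method slide sideways until the next function becomes the largest one. The losses in $\varphi$ at the different stages will have a small sum.

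### 4.1 Construction

Let $m\ge2$ be an integer and let $A\in[A_0,2A_0]$, where $A_0$ is a sufficiently large absolute constant. The constants hidden in $O(\cdot)$ and $\asymp$ in this section are absolute, and do not depend on $A_0$. For $0\le j\le m$ define

$$\eta_j=A^{-1}2^{-\min\{j,\,m-j\}},\qquad s_m=A^8,\qquad s_{j+1}=\eta_j^2s_j\ \ (j<m),\qquad a_j=\eta_j^3s_j,$$

and put $\ell=A^9s_0^3$. Then $\sum_j\eta_j\le4/A$ and $\frac12\le\eta_{j+1}/\eta_j\le2$. For large $A_0$, both $s_j\eta_j^8$ and $s_j^3\eta_j^{-9}$ decrease in $j$. Consequently,

$$s_j\ge\eta_j^{-8},\qquad \ell\ge s_j^3\eta_j^{-9}. \tag{13}$$

Let $(u_0,v_0)$ be the standard basis of $R^2$. With $\vartheta_j=\arcsin\eta_j$, define

$$u_{j+1}=\cos\vartheta_j\,u_j+\eta_jv_j,\qquad v_{j+1}=-\eta_ju_j+\cos\vartheta_j\,v_j.$$

The total angle of these rotations is less than $\pi/4$. We use the scaled coordinates

$$z_j=s_j\langle u_j,x\rangle,\qquad y_j=a_j\langle v_j,x\rangle.$$

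We need two convex functions of one variable. The first is $\chi(t)=\ln(1+e^{-t})$. It satisfies $\chi'<0<\chi''$, and its first three derivatives are bounded by one in absolute value. The second is determined by

$$\omega(t)=0\ \text{ for }t\le-1,\qquad\omega''(t)=\max\{1-|t|,0\}.$$

Then $\omega(t)=t$ for $t\ge1$, and

$$0\le\omega(t)-\max\{t,0\}\le\tfrac16,\qquad0\le\omega'\le1,\qquad\omega'(1-\omega')\le\omega''. \tag{14}$$

Put $\Phi_{m+1}\equiv\frac12$. For $j=m,\dots,0$ define

$$Q_j=z_j+\eta_j\chi(y_j),\qquad\Gamma_j=Q_j-\Phi_{j+1},\qquad\Phi_j=\Phi_{j+1}+\eta_j\,\omega(\Gamma_j/\eta_j).$$

Thus $\Phi_j$ is a smoothed maximum of $Q_j$ and $\Phi_{j+1}$. Our example is

$$\varphi(x)=\tfrac12\|x\|^2+\Phi_0(x),\qquad x_0=\frac2{s_0}u_0. \tag{15}$$

**LEMMA 4.1** *We have $\varphi'\in\mathcal P(1,\ell)$ and $x^*=0$. Moreover, everywhere in $R^2$,*

$$\|\Gamma_j'-s_ju_j\|\le3\eta_j^2s_j,\qquad\|\Phi_j''\|\le5s_j^2/\eta_j. \tag{16}$$

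*Proof* Denote $p=\omega'(\Gamma_j/\eta_j)$, $q=1-p$ and $w=\omega''(\Gamma_j/\eta_j)/\eta_j$. Then

$$\Phi_j'=pQ_j'+q\Phi_{j+1}',\qquad\Phi_j''=pQ_j''+q\Phi_{j+1}''+w\,\Gamma_j'(\Gamma_j')^T. \tag{17}$$

By backward induction, $\Phi_j$ is convex and $\|\Phi_j'\|\le2s_j$. This gives the first inequality in (16), and hence $\|\Gamma_j'\|\le2s_j$.

The second inequality also follows by induction. Indeed, $\|Q_j''\|\le\eta_j^7s_j^2$ and $\|\Phi_{j+1}''\|\le10\eta_j^3s_j^2$, while the last term in (17) has norm at most $4s_j^2/\eta_j$. These estimates also give $\|\Gamma_j''\|\le s_j^2$.

Let $\ell_j$ be the Lipschitz constant of $\Phi_j''$. Differentiating (17) almost everywhere, we get

$$\ell_j\le\max\{\eta_ja_j^3,\ell_{j+1}\}+6s_j^3/\eta_j+8s_j^3/\eta_j^2.$$

By induction, $\ell_j\le9s_j^3/\eta_j^2\le\ell$.

Finally, near the origin all $Q_j$ are below $\frac14$. So $\Phi_0\equiv\frac12$ there, and $x^*=0$. □

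### 4.2 Behavior of the process

Fix $j<m$ and suppose that $|z_j|,|y_j|\le5$. Then $\|x\|\le10/a_j$, and

$$z_{j+1}=y_j+O(\eta_j^2),\qquad y_{j+1}=O(\eta_j^2). \tag{18}$$

For $i\ge j+2$ we have $|z_i|,|y_i|\le10s_{j+2}/a_j=O(\eta_j)$, and so $Q_i\le\frac14$. Therefore $\Phi_{j+2}=\frac12$. By (14) and (18),

$$\Gamma_j=z_j-\max\{y_j,\tfrac12\}+O(\eta_j). \tag{19}$$

Define

$$\Pi_j=\{x:\ 1\le z_j\le3,\ -1\le y_j\le4\},\qquad W_j=\{x\in\Pi_j:\ \Gamma_i(x)\le-\eta_i\ \text{ for all }i<j\}.$$

**LEMMA 4.2** *Let $j<m$, $x\in W_j$ and $M\ge\ell$. The step $h=V_M(x)-x$ has the following properties.*

1. *$\|h\|\le6s_j^2/(\eta_j\ell)$, and each of $z_j$, $y_j$, $\Gamma_j$ changes by at most $\eta_j$.*
2. *The coordinate $z_j$ does not increase, and $y_j$ does not decrease.*
3. *If $\Gamma_j(x)\ge\eta_j$, then the decrease of $z_j$ is at most $\eta_j$ times the increase of $y_j$.*
4. *None of the functions $\Gamma_i$ with $i<j$ increases.*

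*Proof* We omit the index $j$ and write the subscript $+$ for $j+1$. Since $x\in W_j$, formulas (17) show that $\Phi_0$ and $\Phi_j$ have the same first and second derivatives at $x$. So $H=\varphi''(x)$ satisfies $\|H\|\le6s^2/\eta$. By (8) and (13),

$$\|h\|\le6s^2/(\eta\ell)\le6\eta^8/s.$$

This proves Item 1.

The derivatives of $Q$ and $Q_+$ at $x$ are

$$Q'=su-bv,\quad Q''=\kappa vv^T,\qquad Q_+'=s_+u_+-b_+v_+,\quad Q_+''=\kappa_+v_+v_+^T.$$

Here $b=-\eta a\chi'(y)$ and $\kappa=\eta a^2\chi''(y)$, and $b_+,\kappa_+$ are defined in the same way. Since $y$ and $y_+$ are bounded,

$$s_+=\eta^2s,\quad a=\eta^3s,\quad b\asymp\eta^4s,\quad b_+\asymp\eta^6s,\quad\kappa\asymp\eta^7s^2,\quad\kappa_+\asymp\eta^{11}s^2. \tag{20}$$

Take $p,q,w$ as in (17). By (14), $w\ge pq$. If $\Gamma\ge\eta$, then $q=w=0$. If $\Gamma<\eta$, then $\Phi_+>1-\eta$, while $\Phi_{j+2}=\frac12$. In this case $\Gamma_+>\eta_+$, so $\Phi_+$ coincides with $Q_+$ near $x$. Thus, in both cases, with $\nu=Q'-Q_+'$,

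$$H=I+p\kappa vv^T+q\kappa_+v_+v_+^T+w\nu\nu^T,\qquad\bar g=pQ'+qQ_+'+e.$$

By (8) and (13), $\|e\|\le\|x\|+\|H\|^2/\ell=O(\eta^7s)$. In particular, $\|e\|\le b_+/2$.

Direct computation gives

$$\langle Q_+',u\rangle=s_+\cos\vartheta+\eta b_+,\qquad\langle Q_+',v\rangle=a-b_+\cos\vartheta,\qquad\langle Q',v_+\rangle=-\eta s-b\cos\vartheta.$$

Together with (20), these identities yield

$$\langle\bar g,u\rangle\ge\tfrac14s_+,\qquad-2a\le\langle\bar g,v\rangle\le2qa-\tfrac12pb,\qquad\langle\bar g,v_+\rangle\le-\tfrac12b_+,$$

$$\langle\nu,u\rangle\ge\tfrac12s,\qquad-2a\le\langle\nu,v\rangle\le-a.$$

Consequently, $\langle\nu,\bar g\rangle\ge\frac18ss_+-4a^2\ge\frac1{10}\eta^2s^2$.

By (9), the step $h$ is a negative multiple of

$$H\bar g=\bar g+p\kappa\langle\bar g,v\rangle v+q\kappa_+\langle\bar g,v_+\rangle v_++w\langle\nu,\bar g\rangle\nu.$$

Since $\langle v_+,u\rangle=-\eta$, all four terms have non-negative components along $u$. For the other component we have

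$$\begin{aligned}\langle H\bar g,v\rangle&\le2qa(1+p\kappa)-\tfrac14q\kappa_+b_+-\tfrac1{10}pq\,\eta^2s^2a\\&=q\big(2a-\tfrac14\kappa_+b_+\big)+pqa\big(2\kappa-\tfrac1{10}\eta^2s^2\big).\end{aligned}$$

Both brackets are negative. For the second one this follows from (20). For the first, note that $\kappa_+b_+\asymp\eta^{17}s^3$, and $\eta^{17}s^3\ge\eta s$ by (13). Hence

$$h=-\alpha u+\beta v,\qquad\alpha,\beta\ge0,$$

which proves Item 2.

If $\Gamma\ge\eta$, then $H=I+\kappa vv^T$, $\langle\bar g,u\rangle\le2s$ and $\langle\bar g,v\rangle\le-b/2$. Therefore

$$\frac\alpha\beta\le\frac{4s}{\kappa b}=O(\eta^{-11}s^{-2})=O(\eta^5).$$

It follows that $s\alpha\le\eta^4s\beta=\eta\,a\beta$. This is Item 3.

Finally, let $i<j$. The angle from $u_i$ to $u_j$ lies in $[\vartheta_i,\pi/4]$. Hence

$$\langle u_i,h\rangle\le-\eta_i(\alpha+\beta)\le-\eta_i\|h\|.$$

By (16), at every point of the plane $\langle\Gamma_i',h\rangle\le s_i(-\eta_i+3\eta_i^2)\|h\|\le0$. This proves Item 4. □

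**LEMMA 4.3** *Every run for problem (15) has indices $0=k_0<k_1<\dots<k_m$ such that:*

- *$x_k\in W_j$ for $k_j\le k<k_{j+1}$;*
- *$|y_j|\le\frac14$ at $x_{k_j}$, and $y_j\ge1$ at $x_{k_{j+1}}$, for every $j<m$.*

*Proof* We show by induction that $k_j$ can be chosen so that at the point $x_{k_j}$

$$x_{k_j}\in W_j,\qquad|y_j|\le\tfrac14,\qquad|z_j-2|\le C\sum_{i<j}\eta_i, \tag{21}$$

with an absolute constant $C$. For large $A_0$ the last bound is at most $\frac12$. The point $x_0$ satisfies (21) with $j=0$.

Assume (21) for some $j<m$. Denote by $z(k)$ and $y(k)$ the values of $z_j$ and $y_j$ at $x_k$. Let $K\ge k_j$ be the first index for which $x_K\notin\Pi_j$ or $\Gamma_j(x_K)\le-\eta_j$. It exists because the run converges to the origin, which is outside the closed set $\Pi_j$. By (19), $K>k_j$.

By Item 4 of Lemma 4.2, we have $x_k\in W_j$ for $k_j\le k<K$, and $\Gamma_i(x_K)\le-\eta_i$ for $i<j$. By Item 1, formula (19) is still valid at $x_K$, and $\Gamma_j(x_K)\ge-2\eta_j$. Thus

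$$\max\{y(K),\tfrac12\}\le z(K)+O(\eta_j). \tag{22}$$

Let $K'$ be the first index in $[k_j,K]$ at which $\Gamma_j<\eta_j$, and put $K'=K$ if there is none. By Item 3, $z(k_j)-z(K')\le6\eta_j$. If $K'<K$, then (19), Item 2 and (22) give

$$z(K')\le\max\{y(K'),\tfrac12\}+O(\eta_j)\le\max\{y(K),\tfrac12\}+O(\eta_j)\le z(K)+O(\eta_j).$$

In either case $z(K)=z(k_j)+O(\eta_j)$.

Together with (22) and Item 2, this shows that $x_K\in\Pi_j$. By the definition of $K$, we must then have $\Gamma_j(x_K)\in[-2\eta_j,-\eta_j]$. Now (19) yields

$$y(K)=z(k_j)+O(\eta_j)\ge1.$$

By (18), the index $k_{j+1}=K$ satisfies (21) for $j+1$. None of the constants in this step depends on $C$, so the induction is complete. □

**THEOREM 4.4** *Consider the Euclidean setting with $n\ge2$. There is an absolute constant $c>0$ with the following property. For all $\sigma,D>0$ and $L\ge L_0>0$ with sufficiently large $\zeta_0$, there exist $F\in\mathcal P(\sigma,L)$ and $x_0$ with $\|x_0-x^*\|\le D$ such that every realization of (4) satisfies*

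$$N\ge c\,\zeta_0^{3/2},\qquad\max_k\|x_k-x^*\|\ge c\,\zeta_0^{1/2}D.$$

*Proof* Consider the last stage in Lemma 4.3. The numbers $\eta_{m-1}$, $s_{m-1}$ and $a_{m-1}$ lie between positive constants depending only on $A_0$. During this stage $y_{m-1}$ grows by at least $\frac34$. By Item 1 of Lemma 4.2, this takes at least $c_1\ell$ steps, where $c_1>0$ depends only on $A_0$. Moreover, $\|x_{k_m}\|\ge1/a_{m-1}$. After reducing $c_1$ if necessary, we conclude that (15) is an $(\ell,d,c_1)$-example with $d=2/s_0$.

We have

$$\ell d=2A^9s_0^2=2A^{25+4m}\,16^{\lfloor m^2/4\rfloor}.$$

Increasing $m$ by one multiplies this value by at most $A^44^{m+1}$. Doubling $A$ multiplies it by $2^{25}16^m$. Hence, as $m$ and $A\in[A_0,2A_0]$ vary, $\ell d$ takes every sufficiently large value.

Choose $\ell d=\zeta_0$. Up to factors depending only on $A_0$, the number $\ell$ equals $\zeta_0^{3/2}$ and $1/d$ equals $\zeta_0^{1/2}$. It remains to apply Lemma 2.2. □

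Thus, for a fixed ratio $L/L_0$, both estimates in (11) have the right order.

## 5 Problems attaining the general estimate

The proof of Theorem 3.2 uses both the potential and the Euclidean structure. Let us show that neither can be dropped.

### 5.1 Non-symmetric Jacobians

Write the points of the Euclidean plane as $x=(y,t)$. Fix two $C^\infty$ functions $\mu$ and $\psi$ on $R$ with the following properties.

- The function $\mu$ equals $0$ on $(-\infty,-4]$, equals $1$ on $[-1,1]$, and equals $2$ on $[4,\infty)$. Moreover, $\mu'(\xi)>0$ for $1<|\xi|<4$.
- We have $\psi(\xi)=\xi$ for $|\xi|\le2$, and $\psi(\xi)=0$ for $|\xi|\ge3$.

Then $|\psi''|=O(\mu')$. On the compact set where $18\mu'\ge\frac18$, the function $\mu$ is positive. Hence we can fix $B>0$ such that

$$18\mu'\le\tfrac34B\mu+\tfrac18. \tag{23}$$

In this subsection the constants in $O(\cdot)$ depend only on $\mu$, $\psi$ and $B$. For $t>0$ define

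$$\Psi=y+Bt^{3/2},\qquad\xi=t^{-3/2}\Psi,\qquad\Lambda=-8t^2\psi(\xi),$$

$$G(y,t)=\mu(\xi)\,\Psi'+\big(0,\tfrac12t^{1/2}\big)+(\Lambda_y,-\Lambda_t). \tag{24}$$

The last term in (24) will drive the method along the curve $\Psi=0$.

**LEMMA 5.1** *For $0<t\le1$ we have $\|G_t\|=O(t^{-1})$, and all second derivatives of $G$ are $O(t^{-3})$. If $t$ is small enough, then $\langle G'(y,t)h,h\rangle\ge0$ for all $y$ and $h$.*

*Proof* Consider a function $t^a\,b(\xi)$, where $b$ is smooth and $b'$ has compact support. Since $\xi_y=t^{-3/2}$ and $\xi_t=\frac32(B-\xi)/t$, its derivatives in $y$ and $t$ have the same form, with exponents $a-\frac32$ and $a-1$. The components of $G$ are sums of such functions with $a\ge0$. This proves the bounds on the derivatives. It also shows that $\Lambda_{tt}=O(1)$.

For $h=(h_1,h_2)$ put $R=t^{1/2}h_2$ and $P=\langle\Psi',h\rangle=h_1+\frac32BR$. The first two terms of (24) contribute to $\langle G'h,h\rangle$ the quantity

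$$t^{-3/2}\Big[\mu'\big(P^2-\tfrac32\xi PR\big)+\big(\tfrac34B\mu+\tfrac14\big)R^2\Big].$$

On the support of $\mu'$ we have $|\frac32\xi PR|\le\frac12P^2+18R^2$. So, by (23), this quantity is at least

$$t^{-3/2}\big[\tfrac12\mu'P^2+\tfrac18R^2\big].$$

The last term of (24) contributes

$$\Lambda_{yy}h_1^2-\Lambda_{tt}h_2^2=-8t^{-1}\psi''h_1^2+O(t^{-1})R^2=O(t^{-1})\big(\mu'P^2+R^2\big).$$

For small $t$ the sum is non-negative. □

**THEOREM 5.2** *Consider the Euclidean setting with $n\ge2$. There is an absolute constant $c>0$ with the following property. For all $\sigma,D>0$ and $L\ge L_0>0$ with sufficiently large $\zeta_0$, there exist $F\in\mathcal M(\sigma,L)$ and $x_0$ with $\|x_0-x^*\|\le D$ such that every realization of (4) satisfies*

$$N\ge c\,\zeta_0^2,\qquad\max_k\|x_k-x^*\|\ge c\,\zeta_0D. \tag{25}$$

*Proof* Fix a small constant $\bar t>0$, and let $0<\tau<\bar t/4$. Put

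$$x^*=\big(-(B+4)\tau^{3/2},\,\tau\big),\qquad x_0=\big(-B\tau^{3/2},\,\tau\big),\qquad d=4\tau^{3/2}.$$

At $x^*$ we have $\xi=-4$, so $G(x^*)=(0,\frac12\tau^{1/2})$.

Let us first extend $G$ to the whole plane. Denote $S=[\frac23\tau,\frac32\bar t\,]$. Choose a smooth function $T:R\to[\frac12\tau,2\bar t\,]$ with

$$T(t)=t\ \text{ on }S,\qquad 0\le T'\le1,\qquad T''=O(\tau^{-1}).$$

Choose also a smooth non-decreasing function $U$ that vanishes on $[\tau,\bar t\,]$, with $U'=C_1\tau^{-2}$ outside $S$ and $U''=O(\tau^{-3})$. Define

$$F(x)=2(x-x^*)+G(y,T(t))-G(x^*)+(0,U(t)).$$

Then $F(x^*)=0$. By Lemma 5.1, with $G_t$ evaluated at $(y,T(t))$,

$$\langle F'(x)h,h\rangle\ge2\|h\|^2-(1-T')\,\|G_t\|\,\|h\|\,|h_2|+U'h_2^2\ge\|h\|^2,$$

provided that the constant $C_1$ is large enough. Moreover, $F\in\mathcal M(1,\ell)$ with $\ell=C_2\tau^{-3}$ for some constant $C_2\ge1$.

Consider the closed set

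$$\mathcal H=\{x:\ \tau\le t\le\bar t,\ |\Psi|\le t^{3/2}\}.$$

It contains $x_0$ but not $x^*$. On this set $\mu=1$, $\mu'=0$, $y=O(t^{3/2})$ and $\Lambda=-8t^{1/2}y-8Bt^2$. With $\delta=\frac12(1-\sqrt{\tau/t})\in[0,\frac12]$, we get

$$F(x)=\begin{pmatrix}1+O(t^{1/2})\\(\frac32B+\delta)\,t^{1/2}+O(t)\end{pmatrix},\qquad J=F'(x)=\begin{pmatrix}2&-4t^{-1/2}\\4t^{-1/2}&O(t^{-1/2})\end{pmatrix}.$$

Let $x\in\mathcal H$ and $M\ge\ell$, so that $M\ge t^{-3}$. By (8), the step satisfies $\|h\|=O(t^{5/2})$, and $\bar g=F(x)+O(t^2)$. Therefore

$$J^T\bar g=\big(2+6B+4\delta+O(t^{1/2}),\ -4t^{-1/2}+O(1)\big).$$

If $\bar t$ is small enough, then (9) gives $0<h_2\le t$ and

$$h_1=-t^{1/2}h_2\big(\tfrac32B+\tfrac12+\delta+O(t^{1/2})\big).$$

Hence

$$|\Psi(x+h)-\Psi(x)|=t^{1/2}h_2\big(\tfrac12+\delta+O(t^{1/2})\big)\le\tfrac32t^{1/2}h_2\le(t+h_2)^{3/2}-t^{3/2}.$$

Thus a step from $\mathcal H$ increases $t$ and preserves the inequality $|\Psi|\le t^{3/2}$.

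Since a run converges to $x^*$, it must leave $\mathcal H$, and it can do so only by reaching $t>\bar t$. Each step at most doubles $t$, so some earlier point has $t\in[\bar t/4,\bar t/2]$. From that point until the exit, $\|J\|$ is bounded independently of $\tau$. By (8), the number of these steps is at least a constant multiple of $\ell$.

We have obtained an $(\ell,d,c_1)$-example with $c_1$ independent of $\tau$. Choose $\tau$ from $\ell d=4C_2\tau^{-3/2}=\zeta_0$. Then $\ell\asymp\zeta_0^2$ and $1/d\asymp\zeta_0$, and Lemma 2.2 applies. □

### 5.2 Non-Euclidean norms

Let us return to potential problems, now with an arbitrary norm in $E$ and an arbitrary merit norm $\phi$. We call non-zero $\hat g,\hat w\in E^*$ an *ascent pair* if $\phi$ has a gradient $\hat u$ at $\hat g$, the dual norm has a gradient $\hat v$ at $\hat w$, and

$$\langle\hat w,\hat u\rangle>0,\qquad\langle\hat g,\hat v\rangle<0. \tag{26}$$

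The next lemma is a two-norm version of a classical fact: in dimension at least three, Birkhoff orthogonality is symmetric only in Euclidean spaces (see [3]). We derive it from Kakutani's theorem [4], which states that a three-dimensional real normed space is Euclidean if each of its two-dimensional subspaces is the range of a linear projection of norm one.

**LEMMA 5.3** *Let $n\ge3$. If there is no ascent pair, then the norm of $E$ is Euclidean and $\phi(g)=\gamma\|g\|$ for all $g\in E^*$.*

*Proof* Let the dual norm have a gradient $v$ at $w\ne0$. Then $\|v\|=1$ and $\langle w,v\rangle=\|w\|$. Since there is no ascent pair, the derivative of $\phi$ along $w$ is non-positive almost everywhere in the half-space $\langle g,v\rangle<0$. Since $\phi$ is even, this derivative is non-negative almost everywhere in the opposite half-space.

So, on almost every line parallel to $w$, the minimum of $\phi$ is attained on the hyperplane $\langle g,v\rangle=0$. By continuity this holds on every such line. In other words, the projection

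$$P_wg=g-\frac{\langle g,v\rangle}{\|w\|}\,w$$

has norm one with respect to $\phi$. The points of differentiability of the dual norm are dense. Passing to limits, for every $w\ne0$ we obtain a projection of $\phi$-norm one whose kernel is spanned by $w$.

Let $X\subseteq E^*$ be a three-dimensional subspace. For $w\in X$ this projection maps $X$ into itself. The adjoints of these restrictions are norm-one projections onto all two-dimensional subspaces of $(X,\phi)^*$. By Kakutani's theorem, $\phi$ is Euclidean on $X$. By the parallelogram law, it is Euclidean on $E^*$.

In a Euclidean space, a projection of norm one is orthogonal. Thus, at points of differentiability of the dual norm, $v$ and $\phi'(w)$ have the same kernel. This gives $v/\|w\|=\phi'(w)/\phi(w)$. Hence the locally Lipschitz function $\ln(\|w\|/\phi(w))$ has zero gradient almost everywhere on the connected set $E^*\setminus\{0\}$, and it is constant. □

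**THEOREM 5.4** *Let $n\ge3$. Suppose that the norm of $E$ is not Euclidean, or that $\phi$ is not proportional to the dual norm. Then, for all $\sigma,D>0$ and $L\ge L_0>0$ with sufficiently large $\zeta_0$, there exist $F\in\mathcal P(\sigma,L)$ and $x_0$ with $\|x_0-x^*\|\le D$ such that every realization of (4) satisfies (25). The constant $c>0$ and the threshold for $\zeta_0$ depend only on the two norms.*

*Proof* By Lemma 5.3, there is an ascent pair. Choose a positive semidefinite self-adjoint operator $H_0:E\to E^*$ whose kernel is spanned by $\hat u$, and put

$$Hh=H_0h+\frac{\langle\hat w,h\rangle}{\langle\hat w,\hat u\rangle}\,\hat w.$$

Then $H$ is self-adjoint and positive definite, and $H\hat u=\hat w$. Multiplying $H$ and $\hat w$ by the same positive number, we may assume that $\langle Hh,h\rangle\ge2\|h\|^2$. For $\epsilon\in(0,1)$ define

$$Q(x)=\langle\hat g,x\rangle+\tfrac12\sqrt{1+\langle Hx,x\rangle}-\tfrac12,\qquad\varphi(x)=\tfrac14\langle Hx,x\rangle+\epsilon\,\omega\big(Q(x)/\epsilon-1\big),$$

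with $\omega$ as in Section 4.1.

The function $Q$ is convex, and its first three derivatives are bounded. Hence $\varphi'\in\mathcal P(1,\ell)$ with $\ell=C\epsilon^{-2}$, where $C$ does not depend on $\epsilon$. Since $Q(0)=0$, we have $x^*=0$. Take

$$x_0=-d\,\hat v,\qquad d=2\epsilon/|\langle\hat g,\hat v\rangle|.$$

Then $\|x_0\|=d$ and $Q(x_0)\ge2\epsilon$.

On the set $\{Q\ge2\epsilon\}$, the first two derivatives of $\varphi$ coincide with those of

$$\bar\varphi(x)=\tfrac14\langle Hx,x\rangle+Q(x).$$

This function does not depend on $\epsilon$, and $\bar\varphi'(0)=\hat g$, $\bar\varphi''(0)=H$.

Consider steps $h$ for $\bar\varphi'$, with arbitrary $M>0$, and let both $x$ and $x+h$ tend to zero. In the notation of Lemma 2.1, $\bar g\to\hat g$. Subgradients of a convex function converge to its gradient as the argument approaches a point of differentiability. Therefore

$$u\to\hat u,\qquad w\to\hat w\neq0,\qquad h/\|h\|\to-\hat v.$$

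Also $Q'(x)\to\hat g$. By (26), there is $r>0$, independent of $\epsilon$, such that $\langle Q'(x),h\rangle>0$ whenever $\|x\|\le r$ and $\|x+h\|\le r$. By convexity, such a step increases $Q$.

Let $d\le r/2$. As long as a run for $\varphi'$ stays in the ball of radius $r$, it stays in the set $\{Q\ge2\epsilon\}$. Since it converges to the origin, it must leave this ball. By (8), every step up to the exit has length at most $C'/\ell$, where $C'=\sup\|\bar\varphi''\|$. So the exit takes at least $r\ell/(2C')$ steps.

We have obtained an $(\ell,d,c_1)$-example with $c_1$ independent of $\epsilon$. Choose $\epsilon$ from $\ell d=\zeta_0$. Then $\ell\asymp\zeta_0^2$ and $1/d\asymp\zeta_0$, and Lemma 2.2 applies. □

For $n\ge3$, the only remaining case is a Euclidean norm with $\phi=\gamma\|\cdot\|$. Dividing (3) by $\gamma$, we obtain the Euclidean setting with $L_0/\gamma$ and $L/\gamma$ in place of $L_0$ and $L$. The value of $N$ is unchanged. So Theorem 3.2 applies with $\zeta/\gamma$ in place of $\zeta$.

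## 6 Discussion

### 6.1 Comparison with specialized methods

Fix the norms and the ratio $L/L_0$, and let $\zeta\to\infty$. Together with (7), our theorems give the following worst-case orders for scheme (4).

| Problem class | Norms | $N$ | $\max_k\Vert x_k-x^*\Vert/D$ |
|---|---|---|---|
| $\mathcal P(\sigma,L)$, $n\ge2$ | Euclidean setting | $\zeta^{3/2}$ | $\zeta^{1/2}$ |
| $\mathcal M(\sigma,L)$, $n\ge2$ | Euclidean setting | $\zeta^2$ | $\zeta$ |
| $\mathcal P(\sigma,L)$, $n\ge3$ | as in Theorem 5.4 | $\zeta^2$ | $\zeta$ |

On Euclidean strongly convex problems, the worst case of (4) is thus the cube of the estimate $O(\zeta^{1/2})$ for the cubic Newton method [8]. The estimates in [7] suggested the fourth power. The best dimension-independent order for second-order methods on this class is $\zeta^{2/7}$ [1, 5]. For Euclidean strongly monotone equations, restarting the method of [11] gives $O(\zeta^{2/5})$.

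Theorem 5.4 also shows that the free choice of norms has a cost. A non-Euclidean norm may reduce the ratio $L/\sigma$, but for $n\ge3$ it raises the worst-case exponent from $\frac32$ to $2$.

### 6.2 Extensions and open cases

The proofs of Theorems 4.4 and 5.2 use only two properties of the step: the bounds (8), and the fact that $h$ is a negative multiple of $J^T\bar g$. Both hold for the Levenberg-Marquardt step

$$h=-\big(J^TJ+M\|F(x)\|\,I\big)^{-1}J^TF(x),$$

since $M\|F(x)\|\,h=-J^T\bar g$ and $\|\bar g\|\le\|F(x)\|$. With $M\equiv L$ this is Nesterov's method of three squares, which decreases the residual and converges on our class (see [10]). Hence both lower bounds apply to it as well.

Our lower bounds hold for every rule of choosing $M_k\in[L_0,2L]$, but they are expressed in terms of $\zeta_0$. They do not determine the worst case of an adaptive search in the regime $L_0/L\to0$. We have also not classified the pairs of norms in the plane. The proof of Theorem 5.4 works for $n=2$ whenever an ascent pair exists, but Lemma 5.3 requires $n\ge3$.
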